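\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ES}{\mathrm{ES}_\alpha}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\PN}{\mathcal{P}_{\mathrm N}}
\newcommand{\PB}{\mathcal{P}_{\mathrm B}}
\newcommand{\cT}{\mathcal{T}}

\title{Exactly Fair Estimation of Capital Allocation\\ beyond Joint Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l@{\ \ }p{350pt}}
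\hline\\[-.2em]
\textsc{Abstract}: &
An estimator of capital allocation is fair if every secured constituent has mean zero under the worst-case scenario of the secured portfolio. For expected shortfall, Bielecki, Cialenco, Pitera and Schmidt constructed a fair estimator for jointly normal constituents, and proved asymptotic fairness of the empirical estimator without normality. We obtain exact finite-sample fairness in two infinite-dimensional models in which the constituents are merely integrable. In the first, only the aggregated position is normal. In the second, it has an arbitrary law on a known bounded interval. Fairness has no first-order asymptotic cost: our estimators have the limit law of the Gaussian estimator in the first model, and of the empirical estimator at regular laws in the second. The second result uses auxiliary randomization, and we show that it must. We also show that no fair estimator exists on a non-parametric neighbourhood of a law with unbounded losses.\\[.5em]
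\textsc{Keywords}: & capital allocation, fair allocation estimator, expected shortfall, Euler principle, risk unbiasedness, residual estimation risk, distribution-free estimation.\\[1em]
\hline
\end{tabular}}

\section{Introduction}

A financial institution has to decide how much capital to hold against its portfolio, and how to divide this capital among the portfolio's constituents. If the law of the profits and losses (P\&Ls) is known, coherent risk measures \cite{ADEH} and the Euler principle \cite{Tasche} answer both questions. If the capital is estimated from data, then it is itself random, and the secured position carries estimation risk.

For a single position $S$ it is natural to ask that the estimated capital $R$ leave exactly no risk, that is, $\rho(S+R)=0$ under every law in the model. Bignozzi and Tsanakas \cite{BT} call $\rho(S+R)$ the residual estimation risk and eliminate it in location-scale families; see \cite{GT} for value-at-risk. Pitera and Schmidt \cite{PS18} call such estimators unbiased, and develop bootstrap corrections for heavy tails in \cite{PS22}. The risk bias of the non-parametric estimators used by banks is studied numerically in \cite{ACJP}. For bounded losses, conformal risk control \cite{ABFLS} was extended to expected shortfall (ES) in \cite{YCWY}. This gives a distribution-free upper bound on the risk, rather than an equality, and it does not address allocation.

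Bielecki, Cialenco, Pitera and Schmidt \cite{BCPS} introduced the multivariate counterpart of unbiasedness, the \emph{fair allocation estimator}. Their main theorem \cite[Theorem~3.4]{BCPS} gives an estimator $\hat B^n$ which is fair for ES if the constituents are jointly normal. The proof relies on the linear regression of each constituent on the aggregated P\&L. Without normality, they show that the empirical estimator $\hat D^n$ is fair in the limit \cite[Proposition~4.3]{BCPS}. We know of no earlier consistent estimator that is exactly fair for ES in a non-parametric model, even for one constituent.

We obtain exact fairness with no assumption on how the constituents depend on the aggregated P\&L. First, we replace joint normality by \emph{normality of the sum alone}. Theorem~\ref{th:normal} gives a fair and consistent estimator in this model, where $\hat B^n$ may converge to the wrong limit. Theorem~\ref{th:normal2} shows that, for $n\ge12$, fairness on the whole model can be attained arbitrarily close to $\hat B^{n-10}$.

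Our main result removes normality altogether. Suppose only that the aggregated P\&L lies in a \emph{known bounded interval}, as for a loan portfolio or an insurance book with policy limits. Theorem~\ref{th:bounded} gives a consistent estimator that is exactly fair under every such law. Theorem~\ref{th:main} gives one that is exactly fair for every sample size and has, at regular laws, the same $\sqrt n$-limit law as $\hat D^n$. By contrast, ES has no unbiased estimator in the classical sense in this model, because it is not a polynomial in the law \cite{Halmos}. Section~\ref{sec:limits} shows that bounded losses and auxiliary randomization are both needed, and that the result fails for another weighted value-at-risk measure.

The difficulty is that the worst-case scenario is determined by a quantile $\tau$ of the secured position, which depends on the unknown law. We add noise of a special shape to the capital, chosen so that the noise shifted by $\tau$ can be simulated exactly from the data. Exact simulation of this kind is in the spirit of the Bernoulli factory \cite{KO}. We also borrow uniform dithering from quantization \cite{GS}, the leave-one-out argument from conformal inference \cite{ABFLS}, and symmetrization from \cite{Halmos}. Signed kernels are used to pass between statistical models in \cite{LBP}.

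These are existence results. The constants in the bounded model are large, and the estimators of Section~\ref{sec:cost} make large corrections with small probability. We do not propose them as ready procedures for regulatory sample sizes.

\section{The fairness condition}

Fix $\alpha\in(0,1)$ and put $\bar\alpha=\min\{\alpha,1-\alpha\}$. For an integrable P\&L $Y$ we use the standard representations \cite{FS,RU}
\begin{equation}\label{eq:ES}
\ES(Y)=\max\big\{\bE[-ZY]:0\le Z\le\tfrac1\alpha,\ \bE Z=1\big\}
=\min_{t\in\bR}\big\{\tfrac1\alpha\bE(t-Y)^+-t\big\}.
\end{equation}
The minimizers are the $\alpha$-quantiles of $Y$. Exactly one maximizer is a function of $Y$. It is the density of the worst-case scenario, and we denote it by $Z_Y$. If $\bP(Y\le\tau)=\alpha$, then $Z_Y=\alpha^{-1}\1_{\{Y\le\tau\}}$. Also, $|\ES(Y)-\ES(Y')|\le\bE|Y-Y'|/\alpha$.

For $x\in\bR^d$ we call $\tot x=\sum_i x_i$ the \emph{total} of $x$, and we put $\be=(1/d,\dots,1/d)$. The portfolio is an integrable random vector $X$ in $\bR^d$, with aggregated P\&L $S=\tot X$. Its fair, or Euler, allocation is $a=-\bE[Z_SX]$.

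A \emph{model} is a set of laws of $X$. Under a law $P$, the vectors $X,X^1,\dots,X^n$ are i.i.d., and $S^j=\tot{X^j}$. We suppress $P$ in $\bP$ and $\bE$. An \emph{allocation estimator} is a measurable function $\hat A$ of $X^1,\dots,X^n$ and of an independent uniform variable, which is integrable under each law in the model. It is \emph{non-randomized} if it does not use the uniform variable. Apart from allowing randomization, the following is \cite[Definition~3.1]{BCPS}.

\begin{definition}
An allocation estimator $\hat A$ with total $R$ is \emph{fair} on a model if $\bE[Z_{S+R}(X+\hat A)]=0$ under every law in the model.
\end{definition}

Taking totals shows that fairness implies $\ES(S+R)=0$. To prove fairness, we will find for each law a number $\tau$ such that
\begin{equation}\label{eq:threshold}
\bP(S+R\le\tau)=\alpha,\qquad \bE\big[(X+\hat A)\1_{\{S+R\le\tau\}}\big]=0.
\end{equation}
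We then say that $\hat A$ has \emph{threshold} $\tau$. A sequence of estimators is \emph{consistent} if it converges to $a$ in probability.

We work in the two models
\[
\PN=\{P: S\sim\mathcal N(\mu,\sigma^2)\text{ for some }\mu\in\bR,\ \sigma>0\},\qquad
\PB=\{P: 0\le S\le1\}.
\]
The choice of $[0,1]$ is a normalization. If $s_0\le S\le s_1$, apply an estimator $\hat A$ for $\PB$ to the data $(X^j-s_0\be)/(s_1-s_0)$ and report $(s_1-s_0)\hat A-s_0\be$.

In terms of the usual sample moments, the Gaussian estimator of \cite{BCPS} and its total are
\[
\hat B^n_i=-\hat\mu_i+b_n\widehat{\mathrm{Cov}}_{X_i,S}/\hat\sigma_S,\qquad
\hat R^n=-\hat\mu_S+b_n\hat\sigma_S ,\qquad n\ge2.
\]
Here $b_n$ is the constant for which $\ES(S+\hat R^n)=0$ when $S$ is normal \cite[Example~5.4]{PS18}. The empirical estimator $\hat D^n$ is minus the average of those $X^j$ for which $S^j$ does not exceed the $(\lfloor n\alpha\rfloor+1)$th smallest of $S^1,\dots,S^n$.

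\begin{example}\label{ex:B}
Let $S$ be standard normal, with density $\phi$ and $\alpha$-quantile $q$, and let $X=(S^2,S-S^2)$, where $S^2$ is the square of $S$. This law belongs to $\PN$. We have $\hat B^n_1\to-1$, while $a_1=-1+q\phi(q)/\alpha$. Thus $\hat B^n$ is inconsistent for $\alpha\ne1/2$.
\end{example}

\begin{example}\label{ex:trivial}
On $\PB$, let $\hat A=-X^1$ with probability $\alpha$, and $\hat A=2\be$ otherwise. This estimator has threshold $1$, so it is fair, although it says nothing about $a$. The problem is therefore to achieve fairness and accuracy together.
\end{example}

\section{Construction of fair allocation estimators}

We first reduce the allocation problem to a problem about the aggregated P\&L. Split the sample into three blocks, with independent randomization in each. Let $R$ be an integrable statistic of the first block, let $Q$ be a statistic of the second, and let $J$ index the third. Put
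\begin{equation}\label{eq:A}
D=-\frac1{\alpha|J|}\sum_{j\in J}X^j\1_{\{S^j\le Q\}},\qquad \hat A=D+(R-\tot D)\be .
\end{equation}

\begin{proposition}\label{pr:reduce}
Fix a law of $X$.
\begin{enumerate}
\item[(a)] Suppose that $\bP(s+R\le\tau)=\bP(s\le Q)$ for all $s$ in the support of $S$, that $\bP(S\le Q)=\alpha$, and that $\bE(\tau-S-R)^+=\alpha\tau$. Then $\hat A$ has threshold $\tau$.
\item[(b)] Let $q$ be an $\alpha$-quantile of $S$ which is not an atom, and put $\omega(t)=\bE[|X|\1_{\{|S-q|\le t\}}]$. If $|J|\to\infty$ and $(Q,R)\to(q,\ES(S))$ in probability, then $\hat A$ is consistent. If this convergence has rate $O_\bP(|J|^{-1/2})$, $\bE|X|^2<\infty$ and $\omega(t)=O(t)$, then $\hat A-a=O_\bP(|J|^{-1/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The total of $\hat A$ is $R$. Let $I=\1_{\{S+R\le\tau\}}$. Conditioning on $X$ gives $\bE I=\alpha$ and $\bE[XI]=\bE[X\1_{\{S\le Q\}}]=-\alpha\bE D$. Since $D$ and $I$ are independent, $\bE[(X+D)I]=0$. In particular, $\bE[\tot DI]=-\bE[SI]$. Hence
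\[
\bE[(X+\hat A)I]=\bE[(S+R)I]\,\be=\big(\alpha\tau-\bE(\tau-S-R)^+\big)\be=0 .
\]
(b) Define $D_q$ as $D$ with $q$ in place of $Q$. It is an average of i.i.d.\ vectors with mean $a$, and $\bE[\,|D-D_q|\mid Q]\le\omega(|Q-q|)/\alpha$. Since $\omega(0+)=0$ and $\tot a=\ES(S)$, both claims follow.
\end{proof}

\subsection{Estimating capital allocation when only the aggregate is normal}

Let $\xi$ be standard normal, and let $\chi_r$ have the chi distribution with $r$ degrees of freedom. For an integer $k\ge2$, let $\zeta_k$ have density proportional to $(1+z^2)^{-k}$. It has the law of $\xi/\chi_{2k-1}$ and variance $1/(2k-3)$. Such auxiliary variables are always taken independent. The next lemma allows us to simulate $\sigma(b+L\zeta_k)$ without knowing $\sigma$.

\begin{lemma}\label{lm:chi}
If $L>0$ and $|b|\le L$, then there is a real random variable $M_b$, independent of $\chi_{4k+1}$, such that $M_b\chi_{4k+1}$ has the law of $b+L\zeta_k$.
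\end{lemma}

\begin{proof}
We use three facts from \cite{SSV}. The completely monotone functions on $(0,\infty)$ are the Laplace transforms of positive measures on $[0,\infty)$. They are closed under products. The reciprocal of a positive function with completely monotone derivative is completely monotone.

We claim that $h_b(x)=x^{-2}(L^2+(\sqrt x-b)^2)^{-1}$ is completely monotone. For $b\le0$, apply the third fact to $L^2+b^2+2|b|\sqrt x+x$. For $0<b\le L$, write
\[
h_b(x)=\Big(1+\frac{2b}{\sqrt x}+\frac{L^2+b^2}{x}\Big)\cdot\frac1{x\big((x+L^2-b^2)^2+4L^2b^2\big)} .
\]
The first factor is completely monotone. The second is the Laplace transform of
\[
t\mapsto\frac1{2Lb}\int_0^te^{-(L^2-b^2)u}\sin(2Lbu)\,du,
\]
which is non-negative because the exponential factor is non-increasing. This proves the claim.

For $z>0$, the density of $b+L\zeta_k$ at $\pm z$ is a constant multiple of $z^{4k}h_{\pm b}(z^2)^k$. It therefore equals $\int z^{4k}e^{-\lambda z^2}\nu_\pm(d\lambda)$ for positive measures $\nu_\pm$. These have no atom at zero, as $h_{\pm b}(\infty)=0$. The integrand is proportional to the density of $\chi_{4k+1}/\sqrt{2\lambda}$, so this is the required mixture.
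\end{proof}

Let $n\ge36+3/\bar\alpha$, $k=\lfloor(n-6)/12\rfloor$ and $\ell=4k+2$. Then $3\ell\le n$ and $2k-3>1/(2\bar\alpha)$. Define $L>0$, $b$ and $b'$ by
\[
L^2=\frac{1+1/\ell}{2\bar\alpha-1/(2k-3)},\qquad Y_0=\sqrt{1+1/\ell}\;\xi+L\zeta_k,\qquad
b=\ES(Y_0),\qquad \bP(Y_0\le-b')=\alpha .
\]
The variable $Y_0$ is symmetric with variance $2\bar\alpha L^2$. The Cauchy--Schwarz inequality gives $0\le b\le(\bE(Y_0^-)^2/\alpha)^{1/2}\le L$. Since $\bP(|Y_0|\ge|b'|)=2\bar\alpha$, Chebyshev's inequality gives $|b'|\le L$.

Take three blocks of size $\ell$. For $i=1,2$, let $\bar S_i$ be the mean of the $S^j$ in block $i$, and let $\Delta_i$ be the Euclidean length of their vector of residuals. The mean, the length and the direction of this vector are independent. The length has the law of $\sigma\chi_{4k+1}$, and the direction is uniform on a sphere. We may thus realize $M_b$ as a function of the first direction, and $M_{b'}$ as a function of the second. Let $\hat A^n_{\mathrm N}$ be the estimator \eqref{eq:A} with
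\[
R=-\bar S_1+M_b\Delta_1,\qquad Q=\bar S_2-M_{b'}\Delta_2 .
\]

\begin{theorem}\label{th:normal}
For $n\ge36+3/\bar\alpha$, the non-randomized estimator $\hat A^n_{\mathrm N}$ is fair on $\PN$. It is consistent under every law in $\PN$. If $\bE|X|^2<\infty$ and $\omega(t)=O(t)$, in particular under joint normality, then $\hat A^n_{\mathrm N}-a=O_\bP(n^{-1/2})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:chi}, $R$ has the law of $-\bar S_1+\sigma(b+L\zeta_k)$, and $Q$ has the law of $\bar S_1-\sigma(b'+L\zeta_k)$. Thus $Q$ has the law of $\tau-R$, where $\tau=\sigma(b-b')$. Further, $S+R$ has the law of $\sigma(Y_0+b)$. So $\bP(S+R\le\tau)=\alpha$ and $\ES(S+R)=0$, and \eqref{eq:ES} gives $\bE(\tau-S-R)^+=\alpha\tau$. Proposition~\ref{pr:reduce}(a) yields fairness.

As $n\to\infty$, $L$ stays bounded. Hence $Y_0$ has the law of $\xi$ plus an independent centered variable of variance $O(1/n)$. Its expected shortfall, its distribution function and therefore its $\alpha$-quantile are within $O(n^{-1/2})$ of those of $\xi$. It follows that $(Q,R)=(q,\ES(S))+O_\bP(n^{-1/2})$, and Proposition~\ref{pr:reduce}(b) applies.
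\end{proof}

\subsection{Estimating capital allocation when the aggregate is bounded}

Put $c=8/\alpha$ and $W=c+2\ge10$. Let $N_k$ be the median of $2k-1$ independent uniform variables on $[-W,W]$. It is centered, has variance $s_k^2=W^2/(2k+1)$, and has density $f_k$ proportional to $(1-x^2/W^2)^{k-1}$ on $[-W,W]$. Let $K_k$ be its distribution function. If $|x|\le W$ and $B$ is binomial with parameters $2k$ and $(x+W)/(2W)$, then
\begin{equation}\label{eq:binom}
\begin{gathered}
K_k(x)=\bP(B>k)+\tfrac12\bP(B=k),\\
\bE(x-N_k)^+=\tfrac Wk\,\bE(B-k)^+,\qquad
\bE[N_k\1_{\{N_k\le x\}}]=-\tfrac W2\,\bP(B=k).
\end{gathered}
\end{equation}
Both sides of the first identity are the probability of at least $k$ successes in the first $2k-1$ trials. The other two hold at $x=-W$ and follow by differentiation.

If $T\in[0,c]$ has mean $\tau$, and $U$ is independent of $T$ and uniform on $[-W,W]$, then
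\begin{equation}\label{eq:dither}
\bP(T+U\le y)=\frac{y-\tau+W}{2W},\qquad -2\le y\le W .
\end{equation}
We call $T+U$ a \emph{dithered copy} of $T$. On $[-2,W]$ it has the same distribution function as $\tau+U$, and this leads to a substitute for Lemma~\ref{lm:chi}.

\begin{lemma}\label{lm:shift}
There is a bounded function $V$ of $2k$ independent dithered copies of $T$, the function not depending on the law of $T$, such that for $-2\le y\le W$
\[
\bP(V\le y)=\bP(\tau+N_k\le y),\qquad \bE(y-V)^+=\bE(y-\tau-N_k)^+ .
\]
\end{lemma}

\begin{proof}
Let $M$ be the median of the first $2k-1$ copies, and let $B$ count those of all $2k$ copies that are at most $-2$. Put
\[
V=\max\{M,-2\}-\tfrac Wk(B-k)^+ .
\]
If $B>k$, then $M\le-2$. Hence $\{V\le y\}=\{M\le y\}$ for $y\ge-2$, and \eqref{eq:dither} gives the first identity. Also $(-2-V)^+=\frac Wk(B-k)^+$. By \eqref{eq:binom} and \eqref{eq:dither}, the second identity holds at $y=-2$. Integrating the first identity extends it to $[-2,W]$.
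\end{proof}

We now construct $Q$, then the threshold, and finally $R$. Let $m$ be so large that
\[
s_m\le1,\qquad |K_m^{-1}(\alpha)|\le1,\qquad \epsilon:=1/(m\bar\alpha+1)\le\alpha/2 .
\]
Take $m+1$ observations. For each $j\le m+1$, let $Q_j$ be the solution $y$ of
\[
\sum_{i\le m+1,\ i\ne j}K_m(y-S^i)=m\alpha .
\]
The solution is unique and lies in $K_m^{-1}(\alpha)+[0,1]$. In particular, $|Q_j-s|\le2$ for $s\in[0,1]$. Write $Q_*=Q_{m+1}$, and put
\[
\check p=\frac1{m+1}\sum_{j=1}^{m+1}K_m(Q_j-S^j),\qquad \lambda=\alpha-m\bar\alpha(\check p-\alpha).
\]
By exchangeability, $\bE\check p=\bP(S\le Q_*-N_m)$. The function $\Lambda(y)=\sum_{i\le m+1}K_m(y-S^i)$ satisfies $m\alpha\le\Lambda(Q_j)\le m\alpha+1$ for every $j$. By monotonicity, $(m+1)\check p$ lies between $\Lambda(\min_jQ_j)$ and $\Lambda(\max_jQ_j)$. Thus $|\check p-\alpha|\le1/m$ and $\lambda\in[0,1]$.

Given the observations, choose one of three cases at random, and define $Q$ by the middle row of the table
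\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
\text{probability}&1-\epsilon&\epsilon\lambda&\epsilon(1-\lambda)\\\hline
Q&Q_*-N_m&c&-1\\
R&V-Q_*&T_0-c&W
\end{array}
\end{equation}
Since $(1-\epsilon)\check p+\epsilon\lambda=\alpha$, we have $\bP(S\le Q)=\alpha$. With one further observation, put
\[
T=\tfrac1\alpha\bE\big[(Q-S^{m+2})^+\mid S^1,\dots,S^{m+2}\big],\qquad
\tau_m=\bE T=\tfrac1\alpha\bE(Q-S)^+ .
\]
The conditional expectation integrates only the randomization, so $T$ is a statistic. It satisfies
\[
0\le T\le(2+s_m+\epsilon c)/\alpha\le7/\alpha\le c-1 .
\]
Finally, define $R$ by the last row of \eqref{eq:table}, with $Q_*$, $\lambda$ and the case obtained afresh from $m+1$ new observations. Here $T_0$ is a copy of $T$, and $V$ is given by Lemma~\ref{lm:shift} with $k=m$. Each copy of $T$ uses its own observations.

Let $\hat A_{\mathrm B}^{(m)}$ be the estimator \eqref{eq:A} with this $Q$, this $R$ and $|J|=m$. It uses $2m^2+8m+4\le3m^2$ observations. We call a law in $\PB$ \emph{regular} if the distribution function $F$ of $S$ is Lipschitz and has a positive derivative at its $\alpha$-quantile $q$.

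\begin{theorem}\label{th:bounded}
The estimator $\hat A_{\mathrm B}^{(m)}$ is fair on $\PB$, with threshold $\tau_m$. It is consistent as $m\to\infty$ whenever the $\alpha$-quantile $q$ of $S$ is unique and is not an atom. Under a regular law,
\begin{equation}\label{eq:taurate}
\tau_m=q+\ES(S)+O(m^{-1/3}).
\end{equation}
\end{theorem}

\begin{proof}
We claim that for $s\in[0,1]$
\begin{equation}\label{eq:match}
\bP(s+R\le\tau_m)=\bP(s\le Q),\qquad \bE(\tau_m-s-R)^+=\bE(Q-s)^+ .
\end{equation}
It suffices to check this for a given value of $Q_*$ and a given case in \eqref{eq:table}. In the first case, apply Lemma~\ref{lm:shift} at $y=\tau_m+Q_*-s\in[-2,W]$. In the second, $s+T_0-c\le0\le\tau_m$, so both probabilities are one and both expectations are $c-s$. In the third, all four quantities vanish. Now \eqref{eq:match} gives $\bE(\tau_m-S-R)^+=\alpha\tau_m$, and Proposition~\ref{pr:reduce}(a) proves the first assertion.

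Let $\bar F_m(y)=\bE K_m(y-S)=\bP(S+N_m\le y)$. If $\bar F_m(q-t)<\alpha<\bar F_m(q+t)$, then Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\bP(|Q_*-q|>t)\le\frac1{m(\bar F_m(q+t)-\alpha)^2}+\frac1{m(\alpha-\bar F_m(q-t))^2}.
\end{equation}
If $q$ is the unique quantile, then for fixed $t>0$ both differences are eventually bounded below by a positive constant. As $Q$ is uniformly bounded, we get $\bE|Q-q|\to0$. By \eqref{eq:ES},
\[
|\tau_m-q-\ES(S)|=\tfrac1\alpha\big|\bE(Q-S)^+-\bE(q-S)^+\big|\le\tfrac1\alpha\bE|Q-q| .
\]
Lemma~\ref{lm:shift} shows that $V-\tau_m\to0$ in probability. Hence $R\to\ES(S)$ in probability, and consistency follows from Proposition~\ref{pr:reduce}(b).

Under a regular law, $\|\bar F_m-F\|_\infty=O(s_m)=O(m^{-1/2})$. Taking $t=m^{-1/3}$ in \eqref{eq:cheb} gives $\bE|Q-q|=O(m^{-1/3})$, which proves \eqref{eq:taurate}.
\end{proof}

\section{Fairness at no asymptotic cost}\label{sec:cost}

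The preceding estimators lose accuracy by splitting the sample. We now start from a given estimator, and use a vanishing fraction of the data to make it exactly fair. The resulting change is small in probability; we make no claim about its moments.

\subsection{Correcting allocation estimators when the aggregate is normal}

\begin{theorem}\label{th:normal2}
Let $n\ge12$ and $\varepsilon>0$. Let $\tilde A$ be an allocation estimator on $\PN$ which uses the first $n-10$ observations and has total $\hat R^{n-10}$. There is an estimator $\hat A^n$ which is fair on $\PN$ and satisfies
\[
\bP\big(|\hat A^n-\tilde A|>\varepsilon\sigma\big)\le\varepsilon
\]
under every law in $\PN$. It is non-randomized if $\tilde A$ is.
\end{theorem}

The proof needs a signed version of Lemma~\ref{lm:chi} with one degree of freedom.

\begin{lemma}\label{lm:signed}
If $k\ge2$ and $|b|<L$, then $\bP(b+L\zeta_k\in\cdot\,)=\int\bP(\beta|\xi|\in\cdot\,)\,\nu(d\beta)$ for a finite signed measure $\nu$ on $\bR$.
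\end{lemma}

\begin{proof}
Let $g(x)=(L^2+(\sqrt x-b)^2)^{-k}$. The points $b\pm iL$ lie outside the sector $|\arg z|\le\pi/4$. So $g$ is holomorphic for $\operatorname{Re}x>0$, continuous up to the boundary, and $O((1+|x|)^{-2})$ there. By Cauchy's formula,
\[
g(x)=\int_0^\infty e^{-\lambda x}r(\lambda)\,d\lambda\quad(x>0),\qquad
r(\lambda)=\frac1{2\pi}\int_\bR e^{i\lambda y}g(iy)\,dy .
\]
The function $y\mapsto g(iy)$ is integrable and absolutely continuous, with integrable derivative. Thus $r(\lambda)=O(\min\{1,1/\lambda\})$, and $\int_0^\infty\lambda^{-1/2}|r(\lambda)|\,d\lambda<\infty$. On $z>0$, the density of $b+L\zeta_k$ is proportional to $g(z^2)$, and $e^{-\lambda z^2}$ is $\frac12\sqrt{\pi/\lambda}$ times the density of $|\xi|/\sqrt{2\lambda}$. This defines $\nu$ on $(0,\infty)$. For the negative half-line, replace $b$ by $-b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal2}]
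Three of the ten spare observations give a residual vector whose direction is uniform on a circle. It supplies all the randomization below. Let $\sigma t_*$ be the $\alpha$-quantile of $S+\hat R^{n-10}$. The number $t_*$ does not depend on the law, and we put $L=|t_*|+1$.

The difference of two spare values of $S^j$, divided by $\sqrt2$, has the form $\sigma\xi$. From it we form $\sigma\zeta_k=\sigma\xi/\chi_{2k-1}$. Let $S'$ be another spare value, and let $\iota$ be Bernoulli with mean $1/k$. With $\hat\mu_S$ and $\hat\sigma_S$ computed from the first $n-10$ observations, put
\[
R_0=(1-\iota)(-\hat\mu_S+b\hat\sigma_S)-\iota S',\qquad R=R_0+L\sigma\zeta_k .
\]
The distribution of $(\iota,(S+R)/\sigma)$ is the same under all laws in $\PN$. As $k\to\infty$, $R$ tends to $-\hat\mu_S+b\hat\sigma_S$ in $L^1$, locally uniformly in $b$. The function $b\mapsto\ES(S-\hat\mu_S+b\hat\sigma_S)$ vanishes at $b_{n-10}$. It is strictly decreasing, by subadditivity and $\ES(\hat\sigma_S)<0$. By the intermediate value theorem we can therefore choose $b=b(k)\to b_{n-10}$ with $\ES(S+R)=0$. The $\alpha$-quantile $\sigma t$ of $S+R$ then satisfies $t\to t_*$. Take $k$ so large that $|t|<L$.

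Put $I=\1_{\{S+R\le\sigma t\}}$. Then $\bE I=\alpha$ and $\bE[(S+R)I]=0$, and $p_1=\bE[\iota I]$ is a known positive constant. We use the last four spare observations to estimate
\[
v=\bE\big[(X+(1-\iota)\tilde A)I\big].
\]
Form $(\iota',R_0')$ as $(\iota,R_0)$, with the same $\hat\mu_S,\hat\sigma_S$, but with a new Bernoulli variable and a new observation in place of $S'$. Two more observations give $\sigma\xi'$. Call the last one $X''$. With $\nu$ representing $-t+L\zeta_k$ as in Lemma~\ref{lm:signed}, the statistic
\[
\hat v=\big(X''+(1-\iota')\tilde A\big)\int\1_{\{\tot{X''}+R_0'+\beta\sigma|\xi'|\le0\}}\,\nu(d\beta)
\]
is integrable and has mean $v$. It is independent of $\iota I$, which is a function of $(\iota,S,S',\sigma\zeta_k)$.

Write $\Pi x=x-\tot x\be$, and define
\[
\hat A^n=R\,\be+(1-\iota)\Pi\tilde A-\iota\,\Pi\hat v/p_1 .
\]
Its total is $R$, and $\bE[(X+\hat A^n)I]=\bE[(S+R)I]\be+\Pi v-\Pi v=0$. So it has threshold $\sigma t$. On $\{\iota=0\}$ we have $\hat A^n-\tilde A=((b-b_{n-10})\hat\sigma_S+L\sigma\zeta_k)\be$. The probability bound follows by taking $k$ large.
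\end{proof}

Taking $\tilde A=\hat B^{n-10}$ gives a fair estimator, but it inherits the inconsistency in Example~\ref{ex:B}. To avoid this, let $\tilde A^n=\hat B^n$ if $|\hat B^n-\hat A^n_{\mathrm N}|\le n^{-1/4}$, and $\tilde A^n=\Pi\hat A^n_{\mathrm N}+\hat R^n\be$ otherwise. The Lipschitz bound for ES gives $b_n=\ES(\xi)+O(n^{-1/2})$. So, by Theorem~\ref{th:normal}, $\tilde A^n$ is consistent on $\PN$, and under joint normality it equals $\hat B^n$ with probability tending to one. Apply Theorem~\ref{th:normal2} to $\tilde A^{n-10}$ with $\varepsilon=1/n$. The result is non-randomized, fair and consistent on all of $\PN$, and under joint normality it has the same $\sqrt n$-limit law as $\hat B^n$.

\subsection{Correcting non-parametric allocation estimators}

The following is our main result.

\begin{theorem}\label{th:main}
Let $(\tilde A^n)_{n\ge1}$ be allocation estimators on $\PB$ with totals in $[-1,0]$. There are integers $n'\le n$ with $n'/n\to1$, and allocation estimators $\hat A^n$, with the following properties.
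\begin{enumerate}
\item[(a)] For every $n\ge1$, $\hat A^n$ is fair on $\PB$.
\item[(b)] Under every regular law for which $\tot{\tilde A^n}=\ES(S)+O_\bP(n^{-1/2})$,
\[
\hat A^n=\tilde A^{n'}+o_\bP(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The theorem applies to $\hat D^n$ under every regular law. Indeed, the total of $\hat D^n$ is within $O(1/n)$ of the ES of the empirical law of $S$. By \eqref{eq:ES}, the latter differs from $\ES(S)$ by at most $1/\alpha$ times the Kolmogorov distance. Consequently, whenever $\sqrt n(\hat D^n-a)$ converges in law, $\sqrt n(\hat A^n-a)$ has the same limit.

We will again add noise, but $N_\ell$ is too wide even for $\ell=n$. The next lemma produces narrower noise as a signed combination of translates of $N_\ell$.

\begin{lemma}\label{lm:sharp}
For each $\gamma\in(0,1)$ there are reals $z_1<\dots<z_r$ and $\beta_1,\dots,\beta_r$, with $\sum_i\beta_i=1$, such that for all large $\ell$ the function $\sum_i\beta_if_\ell(\,\cdot-z_is_\ell)$ is a probability density and gives mass at least $1-\gamma$ to $[-\gamma s_\ell,\gamma s_\ell]$.
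\end{lemma}

\begin{proof}
By uniqueness of the two-sided Laplace transform, the functions $x\mapsto e^{zx}$, $z\in\bR$, span a dense subspace of $L^2(\phi(x)dx)$. Choose a real linear combination $u$ of them close to $\1_{[-\gamma,\gamma]}$, and a small $\varepsilon>0$. Then the density $\psi$ proportional to $(u^2+\varepsilon)\phi$ gives mass greater than $1-\gamma$ to $[-\gamma,\gamma]$. It has the form $\psi=\sum_i\beta_i\phi(\cdot-z_i)$, with $z_1<\dots<z_r$, $\beta_i\ne0$ and $\sum_i\beta_i=1$. The extreme terms dominate at $\pm\infty$, so $\beta_1,\beta_r>0$. Choose $x_+>z_r$ with
\begin{equation}\label{eq:dom}
\sum_{i<r}|\beta_i|\,\frac{\phi(x_+-z_i)}{\phi(x_+-z_r)}<\beta_r ,
\end{equation}
and choose $x_-<z_1$ symmetrically.

The densities $g_\ell(x)=s_\ell f_\ell(s_\ell x)$ are log-concave and converge to $\phi$ locally uniformly. So, for large $\ell$, the function $\psi_\ell=\sum_i\beta_ig_\ell(\cdot-z_i)$ is positive on $[x_-,x_+]$ and has integral at least $1-\gamma$ over $[-\gamma,\gamma]$. Also, \eqref{eq:dom} holds with $g_\ell$ in place of $\phi$.

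Let $x\ge x_+$. As long as $g_\ell(x-z_r)>0$, the ratios $g_\ell(x-z_i)/g_\ell(x-z_r)$ are non-increasing in $x$, by log-concavity. Hence $\psi_\ell(x)>0$. If $g_\ell(x-z_r)=0$, then all terms of $\psi_\ell(x)$ vanish. The same argument applies for $x\le x_-$. Thus $\psi_\ell\ge0$, and rescaling finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first define a provisional estimator. It is close to $\tilde A^{n'}$ when a test succeeds, and falls back on Theorem~\ref{th:bounded} otherwise. We then estimate its two errors in \eqref{eq:threshold} without bias, and cancel them on a rare event. For this the estimates must obey bounds that hold for every sample, and Step~4 proves these bounds.

\smallskip\noindent\emph{Step 1: parameters.}
For $m$ as in Theorem~\ref{th:bounded}, take $z_i,\beta_i$ from Lemma~\ref{lm:sharp} with $\gamma=m^{-2}$. Put
\[
C=\sum_i|\beta_i|\ge1,\qquad \delta=m^{-1/4},\qquad \kappa=\frac{\alpha\delta^2}3,\qquad
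\eta=\frac{\bar\alpha\kappa}{7CW},\qquad h=\eta^2 .
\]
Let $\ell=\lfloor n/m^2\rfloor$ and $x_i=z_is_\ell$. For fixed $m$, the following hold for all large $n$:
\begin{itemize}
\item the conclusion of Lemma~\ref{lm:sharp} is valid, $\max_i|x_i|\le h$, and $\ell\ge\max\{h^{-3},3m^2\}$;
\item for two independent uniform samples, both of size $\ell$ or both of size $2\ell$, the supremum distance between their empirical distribution functions exceeds $h/(8W)$ with probability at most $\eta/2$.
\end{itemize}
These conditions do not involve the law of $X$. Let $m=m(n)\to\infty$ so slowly that they hold for all large $n$. For the finitely many other $n$, use Example~\ref{ex:trivial} and $n'=n$.

Put $n'=n-4\ell(m+3)$, so that $n'/n\to1$. Compute $\tilde A=\tilde A^{n'}$ from the first $n'$ observations, and let $\tilde R$ be its total. The threshold will be $\tau=\tau_m+\delta$, which is the mean of $T+\delta\in[0,c]$. The remaining observations suffice to form the following independent objects: the estimator $\hat A^{(m)}_{\mathrm B}$, one observation $X^0$, and two \emph{panels}. Panel $i\in\{1,2\}$ consists of $2\ell$ dithered copies of $T+\delta$ and of $\ell$ further observations $X^{i,j}$. Let $N^*$ be independent noise with the density in Lemma~\ref{lm:sharp}.

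\smallskip\noindent\emph{Step 2: the provisional estimator.}
Put $y_{i,j}=\tot{X^{i,j}}+\tilde R\in[-1,1]$. In panel $i$, let $G_i$ be the empirical distribution function of the dithered copies, and $F_i$ that of the $y_{i,j}$. Let $H_i(t)=\int y\1_{\{y\le t\}}\,dF_i(y)$. Let $\hat\tau$ be the mean of the dithered copies in panel~1. Denote by $\cT$ the event that
\begin{gather}
G_1(\hat\tau-h)\le\tfrac12-\tfrac h{4W},\qquad G_1(\hat\tau+h)\ge\tfrac12+\tfrac h{4W},\label{eq:T1}\\
F_1(\hat\tau+2h)-F_1(\hat\tau-2h)\le\eta,\label{eq:T2}\\
F_1(\hat\tau)\ge\alpha,\qquad H_1(\hat\tau)\ge\delta^2 .\label{eq:T3}
\end{gather}
Put $\vartheta=\alpha/F_1(\hat\tau)\in[\alpha,1]$ on $\cT$, and $\vartheta=0$ on $\cT^c$. Define
\[
A^\circ=\begin{cases}
\tilde A+N^*\be&\text{on $\cT$, with probability }\vartheta,\\
W\be&\text{on $\cT$, with probability }1-\vartheta,\\
\hat A^{(m)}_{\mathrm B}+\delta\be&\text{on }\cT^c .
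\end{cases}
\]
With $I^\circ=\1_{\{S+\tot{A^\circ}\le\tau\}}$, let $p=\bE I^\circ$ and $v=\bE[(X+A^\circ)I^\circ]$. Note that $I^\circ=0$ in the second case.

\smallskip\noindent\emph{Step 3: unbiased estimates of $p$ and $v$.}
Let $|y|\le2$. By \eqref{eq:dither}, $2\ell(1-G_2(y))$ is binomial with parameters $2\ell$ and $(\tau-y+W)/(2W)$. By \eqref{eq:binom}, the statistics
\[
\hat K_0(y)=\1_{\{G_2(y)<1/2\}}+\tfrac12\1_{\{G_2(y)=1/2\}},\qquad
\hat J_0(y)=-\tfrac W2\1_{\{G_2(y)=1/2\}}
\]
have means $\bP(y+N_\ell\le\tau)$ and $\bE[N_\ell\1_{\{y+N_\ell\le\tau\}}]$. For $|y|\le1$ put
\[
\hat K(y)=\sum_i\beta_i\hat K_0(y+x_i),\qquad
\hat J(y)=\sum_i\beta_i\big(\hat J_0(y+x_i)+x_i\hat K_0(y+x_i)\big).
\]
By linearity, their means are $\bP(y+N^*\le\tau)$ and $\bE[N^*\1_{\{y+N^*\le\tau\}}]$. They satisfy $|\hat K|\le C$ and $|\hat J|\le CW$. Define
\begin{align*}
\tilde p&=\alpha\1_{\cT^c}+\frac\vartheta\ell\sum_{j=1}^\ell\hat K(y_{2,j}),\\
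\tilde v&=\alpha\delta\1_{\cT^c}\be+\frac\vartheta\ell\sum_{j=1}^\ell\Big((X^{2,j}+\tilde A)\hat K(y_{2,j})+\hat J(y_{2,j})\be\Big).
\end{align*}
Conditioning on $\tilde A$ and panel~1, and using Theorem~\ref{th:bounded} on $\cT^c$, we get $\bE\tilde p=p$ and $\bE\tilde v=v$.

Both statistics are functions of $\tilde A$ and the two panels only. Let $\hat p$ and $\hat v$ be their averages over all ways of splitting the $4\ell$ dithered copies and the $2\ell$ observations into two panels. By exchangeability, $\bE\hat p=p$ and $\bE\hat v=v$.

\smallskip\noindent\emph{Step 4: bounds valid for every sample.}
We claim that
\begin{equation}\label{eq:sure}
|\hat p-\alpha|<\bar\alpha\kappa,\qquad \tot{\hat v}\ge2\kappa .
\end{equation}
Call a split \emph{balanced} if $\|F_1-F_2\|_\infty$ and $\|G_1-G_2\|_\infty$ are at most $h/(8W)$, and hence at most $\eta$. For a random split of distinct numbers, such a distance has the same law as for two independent uniform samples. Ties can only reduce it. So, by Step~1, at most a fraction $\eta$ of the splits is unbalanced, whatever the data.

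Consider a balanced split for which $\cT$ holds. By \eqref{eq:T1}, $G_2(\hat\tau-h)<\frac12<G_2(\hat\tau+h)$. Since $|x_i|\le h$,
\[
\hat K(y)=\1_{\{y\le\hat\tau\}}\quad\text{and}\quad|\hat J(y)|\le C\eta\qquad\text{for }y\notin(\hat\tau-2h,\hat\tau+2h].
\]
By \eqref{eq:T2}, at most a fraction $3\eta$ of the $y_{2,j}$ lies in this interval. The function $y\mapsto y\1_{\{y\le t\}}$ has variation at most $3$ on $[-1,1]$, so $\|H_1-H_2\|_\infty\le3\eta$. Using $C\ge1$ and $W\ge10$, we obtain
\begin{align*}
\Big|\frac1\ell\sum_j\hat K(y_{2,j})-F_1(\hat\tau)\Big|&\le\eta+3(C+1)\eta\le CW\eta,\\
\Big|\frac1\ell\sum_j\big(y_{2,j}\hat K(y_{2,j})+\hat J(y_{2,j})\big)-H_1(\hat\tau)\Big|
&\le3\eta+3(C+1)\eta+C\eta+3CW\eta\le4CW\eta .
\end{align*}
Multiplying by $\vartheta$ and using \eqref{eq:T3} gives
\[
|\tilde p-\alpha|\le CW\eta,\qquad \tot{\tilde v}\ge\alpha\delta^2-4CW\eta .
\]
These two bounds also hold when $\cT$ fails, as then $\tilde p=\alpha$ and $\tot{\tilde v}=\alpha\delta$. For an arbitrary split, $|\tilde p-\alpha|\le CW$ and $\tot{\tilde v}\ge-C-CW\ge\alpha\delta^2-2CW$. Averaging gives $|\hat p-\alpha|\le2CW\eta$ and $\tot{\hat v}\ge3\kappa-6CW\eta$. The definition of $\eta$ now yields \eqref{eq:sure}.

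\smallskip\noindent\emph{Step 5: exact fairness.}
Put $\hat\pi=\alpha-(1-\kappa)\hat p=\alpha\kappa-(1-\kappa)(\hat p-\alpha)$. By \eqref{eq:sure}, $0<\hat\pi<\kappa$. With fresh randomization, define
\[
\hat A^n=\begin{cases}
A^\circ&\text{with probability }1-\kappa,\\
-X^0-(1-\kappa)\hat v/\hat\pi&\text{with probability }\hat\pi,\\
W\be&\text{with probability }\kappa-\hat\pi .
\end{cases}
\]
This estimator is integrable. Let $R$ be its total. By \eqref{eq:sure}, $(1-\kappa)\tot{\hat v}/\hat\pi\ge2(1-\kappa)\ge1$. So in the second case $S+R\le0\le\tau$. In the third case $S+R>\tau$. Therefore
\begin{align*}
\bP(S+R\le\tau)&=(1-\kappa)p+\bE\hat\pi=\alpha,\\
\bE\big[(X+\hat A^n)\1_{\{S+R\le\tau\}}\big]&=(1-\kappa)v+\bE[\hat\pi(X-X^0)]-(1-\kappa)\bE\hat v=0,
\end{align*}
because $\hat\pi$ is independent of $(X,X^0)$. This proves (a).

\smallskip\noindent\emph{Step 6: asymptotic equivalence.}
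Fix a law as in (b). We have $\hat\tau-\tau=O_\bP(\ell^{-1/2})$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $G_1$, $F_1$ and $H_1$ are uniformly within $O_\bP(\ell^{-1/2})$ of their conditional means given $\tilde R$. Moreover, $n^{-1/2}\le\ell^{-1/2}=o(h)$ and $h\le\delta$.

By \eqref{eq:dither}, $G_1(\hat\tau\pm h)=\frac12\pm\frac h{2W}+o_\bP(h)$. Since $F$ is Lipschitz, the left side of \eqref{eq:T2} is $O_\bP(h)=o_\bP(\eta)$. Next, \eqref{eq:taurate} and $m^{-1/3}=o(\delta)$ give $u:=\hat\tau-\tilde R=q+\delta+o_\bP(\delta)$. As $\int_0^q(s+\ES(S))\,dF(s)=0$, we find
\begin{align*}
F_1(\hat\tau)&=F(u)+o_\bP(\delta)=\alpha+F'(q)\delta+o_\bP(\delta),\\
H_1(\hat\tau)&=\int_q^u(s+\ES(S))\,dF(s)+o_\bP(\delta)=(q+\ES(S))F'(q)\delta+o_\bP(\delta).
\end{align*}
Here $q+\ES(S)=\bE(q-S)^+/\alpha>0$. Hence $\bP(\cT)\to1$, and $\vartheta\to1$ in probability. Since $\kappa\to0$, we have $\hat A^n=\tilde A+N^*\be$ with probability tending to one. Finally, $2\ell+1\ge n/m^2$. So, with probability at least $1-m^{-2}$,
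\[
|N^*|\le m^{-2}s_\ell\le\frac W{m\sqrt n}.
\]
This proves (b).
\end{proof}

\section{Limits of exact fairness}\label{sec:limits}

We close by examining the assumptions of Theorem~\ref{th:main}. For an estimator with total $R$, put
\[
\Gamma(P,t)=\bE(t-S-R)^+-\alpha t ,
\]
with the expectation taken under $P$. By \eqref{eq:ES}, fairness implies $\min_t\Gamma(P,t)=0$.

The first result says that a non-parametric model needs bounded losses. In particular, $\PN$ cannot be enlarged to contain a full neighbourhood of even one of its laws. The proof is a contamination argument in the manner of Bahadur and Savage \cite{BS}.

\begin{proposition}
Let $S$ be unbounded below under $P_0$, and let $\varepsilon>0$. If a model contains all laws $P\ll P_0$ with $|dP/dP_0-1|\le\varepsilon$, then it admits no fair estimator, for any $n$.
\end{proposition}

\begin{proof}
Suppose that a fair estimator exists, and write $\bE_0$ for expectation under $P_0$. Then $g(t)=\bE_0(t-S-R)^+$ is at least $\max\{\alpha t,\ t-\bE_0[S+R]\}$. Let $P=(1-u)P_0+uP_0(\,\cdot\mid S\le-x)$, where $u>0$ and $(1-u)^{n+1}\ge(1+\alpha)/2$. Restricting to the event that the whole sample comes from the first component gives
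\[
\Gamma(P,t)\ge(1-u)^{n+1}g(t)+\tfrac u2(t+x-\bE_0R)^+-\alpha t .
\]
This is positive for $t<0$. It is also positive for $t>t_0$, where $t_0>0$ does not depend on $u$ or $x$. On $[0,t_0]$ it is at least $u\big(\frac12(x-\bE_0R)-(n+1)\alpha t_0\big)$, which is positive for large $x$. Fix such an $x$, and take $u$ so small that $P$ is in the model. Then $\min_t\Gamma(P,t)>0$, a contradiction.
\end{proof}

Next, randomization cannot be removed from Theorems~\ref{th:bounded} and~\ref{th:main}.

\begin{proposition}
No sequence of non-randomized estimators is both fair on $\PB$ and consistent under all regular laws.
\end{proposition}

\begin{proof}
Fix $n$ and a non-randomized fair estimator. Let $E$ be a finite set of vectors with totals in $[0,1]$. Under all laws on $E$, the variable $S+R$ takes values in one finite set, and this set contains a minimizer of $\Gamma(P,\cdot)$. So the product of $\Gamma(P,t)$ over all $t$ in this set vanishes for every law $P$ on $E$. Each factor is a polynomial in the weights of $P$. Hence one factor vanishes for all such $P$.

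It follows that the sets $\{t:\Gamma(P,t)=0\text{ for all laws $P$ on }E\}$ are non-empty. They are compact and shrink as $E$ grows, so they have a common point $t_n$. Now $\Gamma(P,t_n)$ is the integral of a symmetric kernel against $P^{\otimes(n+1)}$, and it vanishes for all finitely supported $P$. Comparing coefficients shows that the kernel is zero. Thus $t_n$ minimizes $\Gamma(P,\cdot)$, and so is an $\alpha$-quantile of $S+R$, for every $P\in\PB$.

Consistency under a regular law would force $t_n\to q+\ES(S)$. This limit is $\alpha/2$ if $S$ is uniform on $[0,1]$, and $\alpha/4$ if $S$ is uniform on $[0,1/2]$, a contradiction.
\end{proof}

Finally, fairness is defined in \cite{BCPS} for all weighted value-at-risk measures $\rho$, and it implies $\rho(S+R)=0$. Theorem~\ref{th:main} does not extend to this whole class.

\begin{proposition}
Let $\rho(Y)=\int_0^1\mathrm{ES}_\beta(Y)\,2\beta\,d\beta$. For no $n$ is there an estimator with $\rho(S+R)=0$ under all laws in $\PB$.
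\end{proposition}

\begin{proof}
If $Y'$ is an independent copy of $Y$, then $\rho(Y)=-\bE\min\{Y,Y'\}=-\bE Y+\int F_Y(1-F_Y)\,dy$. Let $X=S\be$, with $S$ Bernoulli of mean $u$. The law of $Y=S+R$ is then $\sum_{j\le r}u^j\nu_j$, for signed measures $\nu_j$ with finite first moments and $\nu_r\ne0$. Its characteristic function at a small $\theta\ne0$ is $1-u+ue^{i\theta}$ times a non-zero polynomial in $u$. Hence $r\ge1$. Therefore $\rho(Y)$ is a polynomial in $u$ whose coefficient of $u^{2r}$ is $-\int\nu_r((-\infty,y])^2\,dy<0$. It cannot vanish on $[0,1]$.
\end{proof}

We do not know whether the upper bound on $S$ can be dropped from Theorem~\ref{th:main}, or whether exact fairness on $\PB$ is compatible with mean square error of order $1/n$.

\end{document}
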